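# Minimum Average Cost Clustering and the Complexity of Planar $k$-Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

All minimum average cost (MAC) clusterings of a graph can be computed in polynomial time, but they give optimal $k$-clusterings (minimum $k$-cuts) only for certain values of $k$. For planar graphs, it has been open whether the remaining values can also be handled in polynomial time. We show that they cannot unless $\mathrm{FPT}=\mathrm{W}[1]$, and under this assumption we determine the best possible exponent of the error for unweighted graphs. On simple connected unweighted graphs that are planar, or exclude any fixed minor, we round MAC clusterings in polynomial time to a $k$-clustering with additive error $O(\sqrt k)$, and hence ratio $1+O(1/\sqrt k)$. Conversely, unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial time algorithm achieves additive error $k^{1/2-\varepsilon}$ for any fixed $\varepsilon>0$, even on unweighted planar graphs of maximum degree four. Under the Exponential Time Hypothesis, time $n^{o(\sqrt{\log n})}$ does not suffice either.

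## 1 Introduction

Let $V$ be a set of $n$ data points whose similarities are the positive edge weights of a connected graph $G=(V,E)$. The cost of a partition of $V$ is the total weight of the edges between different clusters. An *optimal $k$-clustering*, or minimum $k$-cut, is a partition into $k$ nonempty clusters of least cost. We denote this cost by $\mathrm{OPT}(k)$. Throughout, $k$ is part of the input.

Goldschmidt and Hochbaum [9] proved that this problem is NP-hard. It can be approximated within a factor of $2$, and the factor is optimal under the Small Set Expansion Hypothesis [14]. Planar graphs, which arise from images, meshes and maps, behave differently. For unweighted planar graphs the problem is fixed-parameter tractable in $k$ [11]. Bateni, Farhadi and Hajiaghayi [3] gave a polynomial time approximation scheme for weighted planar and minor-free graphs, in which the degree of the polynomial grows with the accuracy. They also pointed out that NP-hardness of the planar problem is unknown. To our knowledge, the literature contains neither a polynomial time exact algorithm nor a conditional lower bound excluding one.

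Nagano, Kawahara and Iwata [16] avoid the hardness of $k$-clustering by changing the criterion. They minimize the cost of a partition $\mathcal P$ divided by $|\mathcal P|-\beta$, and they compute such *minimum average cost* (MAC) clusterings for all $\beta$ in polynomial time. Every MAC clustering is optimal for its own number of clusters, but some numbers are skipped. How much better can any polynomial time algorithm do at the skipped values?

We answer this question, up to the exponent of the error, for simple unweighted planar graphs. Two consecutive MAC clusterings can be rounded to a $k$-partition of cost $\mathrm{OPT}(k)+O(\sqrt k)$ (Theorem 5). Our main contribution is a matching lower bound. Unless $\mathrm{FPT}=\mathrm W[1]$, the value $\mathrm{OPT}(k)$ cannot be estimated within $n^{1/2-\varepsilon}$ in polynomial time, even for maximum degree four (Theorem 9). Under this assumption, then, planar $k$-cut has no polynomial time exact algorithm and no fully polynomial approximation scheme. The two results extend to a dichotomy for proper minor-closed classes (Theorem 10). We do not prove NP-hardness, because our reduction has size exponential in an auxiliary parameter.

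Several ingredients come from earlier work. MAC clusterings form the principal sequence of partitions of Narayanan [17]. Rounding this sequence by splitting off its cheapest clusters gives the factor $2$ [2, 18, 19], also for symmetric submodular costs [4]. We instead choose the clusters with a separator theorem. Separators are used in [3] too, to analyze a greedy algorithm. The lower bound starts from Marx's grid tiling [15]. Its last step uses the observation, familiar from [7, 14], that $k$-cuts of nearly regular graphs are related to cuts of prescribed size. Between these steps lies the main construction, in which a single size constraint forces many separate choices in a planar graph.

Section 2 recalls MAC clusterings and their structure. Section 3 gives the rounding algorithm. Section 4 proves the lower bound from an encoding lemma, which is established in Section 5. Section 6 contains concluding remarks.

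## 2 Minimum average cost clusterings and $k$-clusterings

### 2.1 Definition

Let $w:E\to\mathbb Q_{>0}$ be the edge weights. By an *unweighted* graph we mean a simple graph with $w\equiv1$. For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$, let $e(S)$ be the weight of the edges inside $S$, and let $N(S)$ be the set of neighbors of $S$ outside $S$. Put $f(S)=w(\delta(S))/2$. The cost of a partition $\mathcal P$ is then $f[\mathcal P]=\sum_{S\in\mathcal P}f(S)$.

For $\beta\in[0,n)$, a *$\beta$-MAC clustering* minimizes $f[\mathcal P]/(|\mathcal P|-\beta)$ subject to $|\mathcal P|>\beta$. These clusterings are governed by the function
$$h(\lambda)=\min_{\mathcal P}\{f[\mathcal P]-\lambda|\mathcal P|\}.$$

**Theorem 1** ([16, 17]). *One can compute in polynomial time partitions $\mathcal P_1,\dots,\mathcal P_\ell$ and numbers $0<\lambda_1<\dots<\lambda_{\ell-1}$ with the following properties. The first partition is $\{V\}$, the last consists of singletons, and each $\mathcal P_{i+1}$ properly refines $\mathcal P_i$. Both $\mathcal P_i$ and $\mathcal P_{i+1}$ attain $h(\lambda_i)$. Each $\mathcal P_i$ is a $\beta$-MAC clustering for some $\beta$.*

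### 2.2 Structure property

The case $k=n$ is trivial, so let $k<n$. Fix the index $i$ with $|\mathcal P_i|\le k<|\mathcal P_{i+1}|$, and write
$$s=|\mathcal P_i|,\qquad \lambda=\lambda_i,\qquad \mathrm{LB}(k)=f[\mathcal P_i]+\lambda(k-s).$$

**Proposition 2.** $\mathrm{LB}(k)\le\mathrm{OPT}(k)$.

*Proof.* Every $k$-partition $\mathcal Q$ satisfies $f[\mathcal Q]-\lambda k\ge h(\lambda)=f[\mathcal P_i]-\lambda s$. $\square$

For $C\in\mathcal P_i$, form a weighted graph $H_C$ from $G[C]$ by shrinking each cluster of $\mathcal P_{i+1}$ inside $C$ to a vertex. Loops are deleted, and the weights of parallel edges are added.

**Lemma 3.** *The graph $H_C$ is a minor of $G$. Every nonempty set $U$ of its vertices spans edges of total weight at most $\lambda(|U|-1)$, with equality for $U=V(H_C)$.*

*Proof.* Each cluster of $\mathcal P_{i+1}$ is connected, since otherwise splitting it would decrease $f[\mathcal P]-\lambda|\mathcal P|$. So $H_C$ is a minor. Merging the clusters in $U$ cannot decrease this objective, which gives the inequality. Finally, sum the inequality for $U=V(H_C)$ over all $C\in\mathcal P_i$. The result is
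$$f[\mathcal P_{i+1}]-f[\mathcal P_i]\le\lambda(|\mathcal P_{i+1}|-|\mathcal P_i|).$$
This is an equality by Theorem 1, so each summand is an equality. $\square$

## 3 The clustering algorithm

In this section $G$ belongs to a fixed proper minor-closed class $\mathcal G$, and implicit constants depend on $\mathcal G$. We use the separator theorem of Lipton and Tarjan [12] and of Alon, Seymour and Thomas [1] in the following form. There is a constant $c\ge1$ such that, given $H\in\mathcal G$ and $A\subseteq V(H)$, one can partition $V(H)$ in polynomial time into $Z,V_1,V_2$ with
$$|Z|\le c\sqrt{|V(H)|},\qquad |A\cap V_1|,\ |A\cap V_2|\le\tfrac23|A|,$$
and with no edge between $V_1$ and $V_2$. The next lemma is a variant of Frederickson's division into regions [8].

**Lemma 4.** *Given $H\in\mathcal G$ and $1\le j\le|V(H)|$, one can find in polynomial time a set $T\subseteq V(H)$ with $|T|=j$ and $|N(T)|=O(\sqrt j)$.*

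*Proof.* We first find a set $A$ with $j\le|A|=O(j)$ and
$$|N(A)|\le20c\sqrt{|A|}.\tag{1}$$
Start with $A=V(H)$. While $|A|\ge\max\{4j,400c^2\}$, apply the separator theorem to $H[A\cup N(A)]$ and $A$. This graph has at most $2|A|$ vertices, so $|Z|\le c\sqrt{2|A|}\le|A|/12$. Hence $A_1=A\cap V_1$ and $A_2=A\cap V_2$ each have at least $|A|/4$ elements, and together at least $11|A|/12$. It follows that
$$\sqrt{|A_1|}+\sqrt{|A_2|}\ge\sqrt{17|A|/12}>1.15\sqrt{|A|}.$$
On the other hand,
$$|N(A_1)|+|N(A_2)|\le|N(A)|+2|Z|\le23c\sqrt{|A|}.$$
Thus $A_1$ or $A_2$ satisfies (1), and we replace $A$ by that set. When the loop ends, $A$ is as required.

Next we select exactly $j$ elements of $A$. Separate $H[A]$ into $Z,V_1,V_2$. If $j\le|V_1|$, recurse in $V_1$. If $|V_1|<j\le|V_1|+|V_2|$, take $V_1$ and recurse in $V_2$ for the rest. Otherwise take $V_1\cup V_2$ and part of $Z$. Every neighbor in $A$ of the resulting set $T$ lies in one of the separators used. The sets being separated shrink geometrically, so these separators have total size $O(\sqrt{|A|})$. The other neighbors of $T$ lie in $N(A)$. $\square$

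---

**Algorithm** ROUND$(k)$

*Input:* A connected weighted graph $G\in\mathcal G$ and an integer $1\le k<n$.
*Output:* A $k$-partition $\mathcal P$.

1. Compute $\mathcal P_i$ and $\mathcal P_{i+1}$, and set $\mathcal P:=\mathcal P_i$.
2. Go through the clusters $C\in\mathcal P_i$, replacing each by the clusters of $\mathcal P_{i+1}$ inside it. Return $\mathcal P$ as soon as $|\mathcal P|=k$. If replacing $C$ would give more than $k$ clusters, go to Step 3 instead.
3. Apply Lemma 4 to $H_C$ with $j=k-|\mathcal P|$. Split the $j$ clusters in $T$ off from $C$, keep the rest of $C$ as one cluster, and return the result.

---

**Theorem 5.** *ROUND$(k)$ runs in polynomial time and returns a $k$-partition of cost at most*
$$\mathrm{LB}(k)+O\big(\lambda\sqrt{k-s}\big).$$
*If $G$ is unweighted, the cost is at most $\mathrm{OPT}(k)+O(\sqrt k)$, and at most $(1+O(1/\sqrt k))\,\mathrm{OPT}(k)$.*

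*Proof.* By the equality in Lemma 3, Step 2 pays exactly $\lambda$ per additional cluster. In Step 3 we have $j<|V(H_C)|$, so the rest of $C$ is nonempty. All edges cut in this step are spanned by $T\cup N(T)$ in $H_C$. By Lemma 3 their weight is at most $\lambda j+\lambda|N(T)|$. Since $j\le k-s$, the first bound follows from Lemma 4.

Let $G$ be unweighted. Some $C\in\mathcal P_i$ has at least two vertices, and splitting it into singletons does not improve on $h(\lambda)$. Therefore $\lambda\le e(C)/(|C|-1)$. This is $O(1)$, because simple graphs in $\mathcal G$ have linearly many edges [13]. Proposition 2 now gives the additive bound. The ratio follows from $\mathrm{OPT}(k)\ge k-1$ for $k\ge2$, and the algorithm is exact for $k=1$. $\square$

## 4 The lower bound

We reduce from MULTICOLORED CLIQUE. The input is a graph whose vertices are divided into $\kappa\ge2$ parts of size $q\ge2$, and the question is whether some clique meets every part. This problem is $\mathrm W[1]$-hard with parameter $\kappa$ [6]. Note that $\kappa$ is not the number of clusters, which will be much larger.

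Let $D$ be a graph on a node set $W$ with positive integer node weights $\omega$. Call $t$ *attainable* if $t=\omega(S)$ for some nonempty $S\subseteq W$. For such $t$ put
$$\Phi(t)=\min\{|\delta_D(S)|:S\subseteq W,\ \omega(S)=t\}.$$
Dynamic programming lists the attainable values, with one set for each, in time polynomial in $\omega(W)$.

**Lemma 6.** *From an instance of MULTICOLORED CLIQUE one can construct, in time $2^{O(\kappa^2)}q^{O(1)}$, a simple connected plane graph $D$ with at least two nodes and positive integer weights of total $\omega(W)=2^{O(\kappa^2)}q^{O(1)}$. Given $\Phi(t)$ for all attainable $t$, the instance can be decided within the same time bound.*

Lemma 6 is proved in Section 5. Here we show how to read $\Phi$ from approximate values of $\mathrm{OPT}(k)$.

### 4.1 Replacing nodes by blocks

Let $D$ have $p$ nodes and $g$ edges. Take an even integer $L\ge48p$, and set $m=8Lg$. We replace each node by a large block, designed so that an optimal clustering either keeps it almost intact or breaks almost all of it into singletons.

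The *block* $X_v$ of a node $v$ is a cylindrical grid with $m\,\omega(v)$ rows and $m$ columns. Each row is a cycle through the columns $1,\dots,m$, and each column is a path. Thus $|X_v|=m^2\omega(v)$. With $d_v=L\deg_D(v)$, we close up the two ends as follows.

- In the last row, join columns $i$ and $m+1-i$ for $2\le i\le m/2-1$.
- In the first row, call the vertices in columns $1,\dots,d_v$ *ports*. Join columns $d_v+i$ and $m+1-i$ for $1\le i\le(m-d_v)/2-1$.

Draw the rows as concentric circles with the first row outermost. The added edges form two nested families, one drawn inside and one outside. So the block is planar, with all ports on its outer face.

Divide the ports into intervals of length $L$, one for each edge of $D$ at $v$, in the cyclic order of these edges. For each edge $uv$ of $D$, join the two corresponding intervals by a noncrossing matching of $L$ edges. This gives a connected planar graph $G=(V,E)$ with
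$$n=m^2\omega(W)=64g^2\omega(W)L^2.\tag{2}$$

The edges added to a block join nonadjacent columns of opposite parity, so each block is simple and bipartite. The edges between blocks form a matching. Hence $G$ is simple and triangle-free. Each block has six vertices of degree three, and all its other vertices have degree four.

Define the *excess* of a nonempty set $C\subseteq V$ by $\xi(C)=2|C|-2-e(C)$. Every $k$-partition $\mathcal P$ satisfies
$$f[\mathcal P]=|E|-2(n-k)+\sum_{C\in\mathcal P}\xi(C).\tag{3}$$
If $C$ contains $n_3(C)$ vertices of degree three, then counting degrees gives
$$\xi(C)=\tfrac12|\delta(C)|+\tfrac12n_3(C)-2.\tag{4}$$
Singletons have excess zero. For $|C|\ge2$, the graph $G[C]$ is simple, planar and triangle-free, so $e(C)\le2|C|-3$. Together with (4), this yields
$$\xi(C)\ge1\quad\text{and}\quad|\delta(C)|\le2\xi(C)+4\le6\xi(C)\qquad(|C|\ge2).\tag{5}$$

Say that a set $Y\subseteq V$ *holds* $v$ if it contains more than half of $X_v$.

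**Lemma 7.** *Suppose that $\rho<m$ edges of $\delta(Y)$ lie inside $X_v$. If $Y$ holds $v$, then $Y$ contains a whole row of $X_v$ and $|X_v\setminus Y|\le\rho^2/4$. Otherwise $Y$ is disjoint from some row and $|X_v\cap Y|\le\rho^2/4$.*

*Proof.* Call a row or column *cut* if it contains an edge of $\delta(Y)$. At most $\rho$ rows and columns are cut in total, so some row and some column are uncut. Every row meets every column. Hence all uncut rows and columns lie on the same side of the partition $\{Y,V\setminus Y\}$. A vertex on the other side lies in a cut row and in a cut column, and there are at most $\rho^2/4<|X_v|/2$ such vertices. $\square$

**Lemma 8.** *Let $t$ be attainable, let $k=n-m^2t+1$, and put $\Xi=\mathrm{OPT}(k)-|E|+2(n-k)$. Then*
$$\big|\Xi-\tfrac L2\Phi(t)\big|\le3p.$$

*Proof.* By (3), $\Xi$ is the least total excess of a $k$-partition. Take a set attaining $\Phi(t)$, make the union of its blocks one cluster, and make all other vertices singletons. This is a $k$-partition, so (4) gives
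$$\Xi\le\tfrac L2\Phi(t)+3p\le Lg=m/8.$$

For the other direction, take an optimal $k$-clustering, and let $\mathcal C$ be the family of its clusters of size at least two. By (5),
$$|\mathcal C|\le m/8,\qquad\sum_{C\in\mathcal C}|\delta(C)|\le3m/4.\tag{6}$$
Let $\rho_{C,v}$ be the number of edges of $\delta(C)$ inside $X_v$. Then
$$\sum_{C\in\mathcal C}\sum_{v\in W}\rho_{C,v}^2/4\le(3m/4)^2/4=9m^2/64.\tag{7}$$

Let $S$ be the set of nodes held by a member of $\mathcal C$. Each node is held by at most one member. By Lemma 7 and (7), the sum $\sum_{C\in\mathcal C}|C|$ differs from $m^2\omega(S)$ by at most $9m^2/64$. The same sum equals $n-k+|\mathcal C|=m^2t-1+|\mathcal C|$. Therefore
$$m^2|t-\omega(S)|\le9m^2/64+m/8<m^2,$$
and so $\omega(S)=t$.

Let $Y$ be the union of the clusters that hold a node. There are at most $p$ of them, so $|\delta(Y)|\le2\Xi+4p$ by (5). Also $|\delta(Y)|<m$ by (6). The set $Y$ holds every node of $S$. It holds no other node $v$, because then $|Y\cap X_v|\le9m^2/64$ by Lemma 7 and (7).

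Consider an edge of $G$ from a port of $X_u$ to a port of $X_v$, where $u\in S$ and $v\notin S$. This edge and the columns of its two ends form a path. By Lemma 7, the column in $X_u$ meets $Y$ and the column in $X_v$ meets $V\setminus Y$. So the path contains an edge of $\delta(Y)$. There are $L|\delta_D(S)|$ such paths, and they are pairwise disjoint. Hence
$$L\,\Phi(t)\le L|\delta_D(S)|\le|\delta(Y)|\le2\Xi+4p.\qquad\square$$

### 4.2 The main theorems

**Theorem 9.** *Fix $\varepsilon\in(0,1/2]$. Suppose that an algorithm receives an integer $k$ and a connected unweighted planar graph with $n$ vertices and maximum degree four, and returns a number within $n^{1/2-\varepsilon}$ of $\mathrm{OPT}(k)$.*

*(a) If it runs in polynomial time, then $\mathrm{FPT}=\mathrm W[1]$.*

*(b) If it runs in time $n^{o(\sqrt{\log n})}$, then the Exponential Time Hypothesis fails.*

*Proof.* Given an instance of MULTICOLORED CLIQUE, construct $D$ by Lemma 6. Put $B=64g^2\omega(W)$ and $L=B^{\lceil1/(2\varepsilon)\rceil}$. Then $L$ is even and $L\ge48p$, so we can construct $G$ as in §4.1. By (2) we have $n=BL^2$. Since $L^{2\varepsilon}\ge B\ge64$,
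$$n^{1/2-\varepsilon}\le\sqrt B\,L^{1-2\varepsilon}\le L/\sqrt B\le L/8.$$
For each attainable $t$, run the algorithm on $G$ with $k=n-m^2t+1$. By Lemma 8, its answer gives $\frac L2\Phi(t)$ with error at most $L/8+3p<L/4$. This determines the integer $\Phi(t)$.

The clique instance is thus decided by at most $n$ calls and $2^{O(\kappa^2)}q^{O(1)}$ further time, where $n=2^{O(\kappa^2)}q^{O(1)}$. This proves (a).

For (b), recall that under the Exponential Time Hypothesis, 3-colorability of graphs with $\nu$ vertices cannot be decided in time $2^{o(\nu)}$ [6]. Divide the vertices into $\kappa=\lceil\nu^{1/3}\rceil$ groups of size at most $\lceil\nu/\kappa\rceil$. For each group, form a part consisting of its proper 3-colorings, padded with isolated vertices to size $q=3^{\lceil\nu/\kappa\rceil}$. Join colorings of different groups if their union is proper. A clique meeting all parts is then a proper coloring of the whole graph.

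Here $\kappa^2+\log q=O(\nu^{2/3})$, so $\log n=O(\nu^{2/3})$. Each call takes time $2^{o((\log n)^{3/2})}=2^{o(\nu)}$, and the total time is also $2^{o(\nu)}$. $\square$

Combining Theorems 5 and 9 gives the following classification.

**Theorem 10.** *Let $\mathcal G$ be a proper minor-closed class, and consider $k$-clustering on connected unweighted graphs in $\mathcal G$.*

*(a) If $\mathcal G$ omits some planar graph, then an optimal $k$-clustering can be found in polynomial time.*

*(b) Otherwise, additive error $O(k^{1/2})$ and ratio $1+O(k^{-1/2})$ are achievable in polynomial time. Unless $\mathrm{FPT}=\mathrm W[1]$, neither additive error $k^{1/2-\varepsilon}$ nor ratio $1+k^{-1/2-\varepsilon}$ is achievable in polynomial time for any fixed $\varepsilon>0$.*

*Proof.* In case (a), the class has bounded treewidth [20]. The standard dynamic program applies, with states consisting of a partition of a bag and the number of completed clusters.

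In case (b), the upper bounds are Theorem 5. For the lower bounds we may assume $\varepsilon\le1/2$. The additive claim follows from Theorem 9 because $k\le n$. For maximum degree four we have $\mathrm{OPT}(k)\le4k$. So ratio $1+k^{-1/2-\varepsilon}$ gives additive error at most $4n^{1/2-\varepsilon}$. This is at most $n^{1/2-\varepsilon/2}$ for all large $n$, and Theorem 9 applies again. $\square$

## 5 Encoding a clique in the plane

This section proves Lemma 6. Write $[r]=\{1,\dots,r\}$. A function $\varphi:[r]^2\to\mathbb Z$ is *Monge* if
$$\Delta\varphi(i,j):=\varphi(i,j)-\varphi(i-1,j)-\varphi(i,j-1)+\varphi(i-1,j-1)\le0\qquad(2\le i,j\le r).$$
It is known that graph cuts can express such costs by encoding values as thresholds [10], and that Monge matrices have planar realizations [5]. Monge costs alone are easy to minimize. We use the weight constraint to add the order-reversing operation $\bar x=r+1-x$, and with it arbitrary pairwise costs become available.

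### 5.1 Energies on the corners of a plane graph

Let $\Gamma$ be a simple 2-connected plane graph. A *state* $x$ assigns a value $x_{u,e}\in[r]$ to each incident pair of a vertex $u$ and an edge $e$, subject to
$$x_{u,e}+x_{v,e}=r+1\qquad\text{for every edge }e=uv.$$
A *corner* $\gamma=(u;e,e')$ is the angle at $u$ between two cyclically consecutive edges. In particular, a vertex of degree two has two corners. Given a Monge function $\varphi_\gamma$ for each corner, the *energy* of a state is
$$\mathcal E(x)=\sum_{\gamma=(u;e,e')}\varphi_\gamma(x_{u,e},x_{u,e'}).$$

**Lemma 11.** *From an instance of MULTICOLORED CLIQUE one can construct in polynomial time such a graph $\Gamma$ with at most $10\kappa^2$ edges, and Monge functions with $r=q^2$ and values of size $(\kappa q)^{O(1)}$, so that the required clique exists if and only if some state has $\mathcal E(x)\le0$.*

*Proof.* We first pass to grid tiling [6, 15]. Identify each part with $[q]$, and let $\Gamma_0$ be the $\kappa\times\kappa$ grid. Its vertex $(i,j)$ takes a value $(\alpha,\alpha')\in[q]^2$. For $i=j$, the value is allowed if $\alpha=\alpha'$. For $i\ne j$, it is allowed if vertex $\alpha$ of part $i$ is adjacent to vertex $\alpha'$ of part $j$. Neighbors with the same $i$ must agree on $\alpha$, and neighbors with the same $j$ must agree on $\alpha'$. These conditions can be satisfied exactly when the clique exists.

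Identify $[q]^2$ with $[r]$. For each edge $uv$ of $\Gamma_0$, let $\psi_{uv}:[r]^2\to\{0,1\}$ be zero exactly when both values are allowed and agree as required.

To obtain $\Gamma$, replace each edge $uv$ of $\Gamma_0$ by two paths $u\,a\,v$ and $u\,b\,b'\,v$, where $a,b,b'$ are new vertices. Call the original vertices and the vertices $b$ *rigid*. Let $R=2r^2|E(\Gamma_0)|+1$, and assign functions as follows.

- Every corner of a rigid vertex gets $R|y-z|$.
- One corner of $a$ gets $\psi_{uv}(\bar y,\bar z)-2\bar y\bar z$, where $y=x_{a,ua}$ and $z=x_{a,av}$.
- One corner of $b'$ gets $2y\bar z$, where $y=x_{b',bb'}$ and $z=x_{b',b'v}$.
- The remaining corners get zero.

The first function is Monge because it is convex in $y-z$. In the second, the $\psi$ term has $\Delta\le2$ and the product term has $\Delta=-2$. The third has $\Delta=-2$.

The corners at nonrigid vertices contribute at least $-2r^2|E(\Gamma_0)|$ in total. So the energy is positive unless all values at each rigid vertex $u$ are equal, say to $x_u$. Such states correspond bijectively to assignments of values to the vertices of $\Gamma_0$. In such a state, $(y,z)=(\bar x_u,\bar x_v)$ at $a$ and $(y,z)=(x_u,\bar x_v)$ at $b'$. The product terms cancel, and $\mathcal E(x)=\sum_{uv}\psi_{uv}(x_u,x_v)$. $\square$

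### 5.2 Construction of the weighted graph

We build a directed graph whose underlying graph will be $D$. A node set is *closed* if no arc leaves it.

**Squares.** For each edge $e=uv$ of $\Gamma$, with its ends in a fixed order, take a grid on $[r]^2$. Direct every grid edge toward the end with larger $|i-j|$. The diagonal nodes are the *tokens* of $e$. The nodes reachable from token $(\alpha,\alpha)$ form the set
$$A_\alpha=\{(i,j):\min(i,j)\le\alpha\le\max(i,j)\},$$
which contains no other token. We let this token stand for the values $x_{v,e}=\alpha$ and $x_{u,e}=\bar\alpha$.

Draw the square with its diagonal along $e$, with $(1,1)$ near $u$ and $(r,r)$ near $v$. Its two *tips* $(1,r)$ and $(r,1)$ lie in the two faces beside $e$. Each of its four sides faces one of the four corners at $e$. Number the nodes of each side $1,\dots,r$, starting from the tip. The $i$-th nodes of the two sides near $v$ are $(i,r)$ and $(r,i)$, and those of the two sides near $u$ are $(1,\bar i)$ and $(\bar i,1)$. Consequently:

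$(*)$ On a side near an end $u'$ of $e$, the set $A_\alpha$ contains exactly the first $x_{u',e}$ nodes.

**Connectors.** Let $\gamma=(u;e,e')$ be a corner. Let $y_1,\dots,y_r$ and $z_1,\dots,z_r$ be the sides facing $\gamma$ in the squares of $e$ and $e'$. Take a new grid on $[r]^2$ with arcs
$$(i,j)\to(i-1,j),\qquad(i,j)\to(i,j-1),$$
where $(i,0)$ means $y_i$ and $(0,j)$ means $z_j$.

Join $y_1$ to $z_1$ by a curve inside the face of $\gamma$, and $y_r$ to $z_r$ by a short curve near $u$. These curves and the two sides bound a disc, on whose boundary the nodes appear in the cyclic order $y_r,\dots,y_1,z_1,\dots,z_r$. The arcs leave the connector in the same cyclic order, so the connector can be drawn inside the disc. The discs of different corners can be chosen with disjoint interiors.

Hence the underlying graph $D$ of all squares and connectors is planar. It is also simple and connected, and its node set $W$ has size $O(\kappa^2r^2)$.

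**Node costs.** For every corner we have the identity
$$\varphi_\gamma(y,z)=\varphi_\gamma(y,1)+\big(\varphi_\gamma(1,z)-\varphi_\gamma(1,1)\big)+\sum_{i=2}^{y}\sum_{j=2}^{z}\Delta\varphi_\gamma(i,j).\tag{8}$$
Charge the first term to the token of $e$ that stands for $x_{u,e}=y$. Charge the second term to the token of $e'$ that stands for $x_{u,e'}=z$. Define integer costs $\pi$ on $W$ as follows.

- Node $(i,j)$ of the connector of $\gamma$ costs $\Delta\varphi_\gamma(i,j)\le0$ if $i,j\ge2$, and zero otherwise. Let $K$ be the sum of the absolute values of all connector costs.
- Each node of a square that is not a token costs $K$.
- Token $(\alpha,\alpha)$ costs the sum of its four charges, minus $K(|A_\alpha|-1)$.

Call $S\subseteq W$ a *transversal* if it contains exactly one token of each edge of $\Gamma$. The tokens of a transversal define a state.

**Lemma 12.** *For each state $x$, the minimum of $\pi(S)$ over the closed transversals $S$ with state $x$ is $\mathcal E(x)$.*

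*Proof.* Let $S_x$ consist of the set $A_\alpha$ of the chosen token in each square, and of the rectangle $[x_{u,e}]\times[x_{u,e'}]$ in the connector of each corner $(u;e,e')$. By $(*)$, this transversal is closed. By (8), its cost is $\mathcal E(x)$.

Now let $S$ be any closed transversal with state $x$. It contains all square nodes of $S_x$. If it contains a further square node, that node costs $K$, while the connectors can save at most $K$ compared with $S_x$. So $\pi(S)\ge\pi(S_x)$ in this case.

Otherwise $S$ and $S_x$ agree on the squares. Connector node $(i,j)$ reaches both $y_i$ and $z_j$. By $(*)$, the connector nodes of $S$ therefore lie in the rectangles of $S_x$. Connector costs are nonpositive, so again $\pi(S)\ge\pi(S_x)$. $\square$

It remains to remove the directions, and to express the costs and the transversal condition through one weight function.

*Proof of Lemma 6.* Let $M=1+\sum_{v\in W}|\pi(v)|$ and
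$$\mu(v)=\pi(v)+M\big(\mathrm{outdeg}(v)-\mathrm{indeg}(v)\big).$$
If $\delta^+(S)$ is the set of arcs leaving $S$, then
$$M|\delta_D(S)|+\mu(S)=\pi(S)+2M|\delta^+(S)|.$$
The right side equals $\pi(S)$ if $S$ is closed, and it is positive otherwise. By Lemmas 11 and 12, the clique exists if and only if
$$M|\delta_D(S)|+\mu(S)\le0\quad\text{for some transversal }S.\tag{9}$$

Number the edges of $\Gamma$ by $0,\dots,d-1$, where $d\le10\kappa^2$. For a token $v$ of edge number $i$, put $\tau(v)=1$ and $\sigma(v)=2^i$. Put $\tau(v)=\sigma(v)=0$ for all other nodes. We claim that $S$ is a transversal if and only if
$$\tau(S)=d\quad\text{and}\quad\sigma(S)=2^d-1.$$
Necessity is clear. Conversely, suppose that $d$ powers of two sum to $2^d-1$. Repeatedly merging two equal powers leads to the binary expansion, which has $d$ terms. Each merge removes a term, so no merge takes place. The powers are therefore exactly $2^0,\dots,2^{d-1}$, which proves the claim.

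Finally, let $Q=1+2\sum_{v\in W}\big(|\mu(v)|+\tau(v)+\sigma(v)\big)$ and
$$\omega(v)=Q^3+Q^2\mu(v)+Q\,\tau(v)+\sigma(v).$$
These weights are positive integers. All values of $\mu$ have size $(\kappa q)^{O(1)}$, so $\omega(W)\le2Q^3|W|=2^{O(\kappa^2)}q^{O(1)}$.

For every $S$, the numbers $\sigma(S)$, $\tau(S)$ and $\mu(S)$ have absolute value less than $Q/2$. They are therefore determined, in this order, by reducing $\omega(S)$ modulo $Q$, $Q^2$ and $Q^3$. So two sets of equal weight have equal $\mu$, and either both or neither is a transversal.

For each attainable $t$, choose one set $S_t$ of weight $t$. Then (9) holds if and only if, for some $t$, the set $S_t$ is a transversal and $M\Phi(t)+\mu(S_t)\le0$. This can be tested within the stated time. $\square$

## 6 Concluding remarks

We have shown that optimal $k$-clusterings of planar graphs cannot be computed in polynomial time unless $\mathrm{FPT}=\mathrm W[1]$. For connected unweighted planar graphs, MAC clusterings determine $\mathrm{OPT}(k)$ to within $O(\sqrt k)$ for every $k$. Under the same assumption, no polynomial time method improves the exponent $1/2$.

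The reduction forces $d$ choices with weights of size $2^{\Theta(d)}$. A graph on $n$ vertices thus accommodates only $O(\log n)$ choices, arranged in a grid of side $O(\sqrt{\log n})$. This explains the exponent in Theorem 9(b), and it is the reason the argument does not give NP-hardness. We leave open whether time $n^{O(\sqrt{\log n})}$ suffices for the exact problem.

## References

[1] N. Alon, P. Seymour, and R. Thomas: A separator theorem for graphs with an excluded minor and its applications. In *Proceedings of STOC 1990*.

[2] F. Barahona: On the $k$-cut problem. *Operations Research Letters* **26** (2000).

[3] M. Bateni, A. Farhadi, and M. Hajiaghayi: Polynomial-time approximation scheme for minimum $k$-cut in planar and minor-free graphs. In *Proceedings of SODA 2019*. arXiv:1811.04052.

[4] K. Chandrasekaran and W. Wang: Approximating submodular $k$-partition via principal partition sequence. arXiv:2305.01069.

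[5] H.-C. Chang and T. Ophelders: Planar emulators for Monge matrices. In *Proceedings of CCCG 2020*.

[6] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh: *Parameterized Algorithms*. Springer, 2015.

[7] R. G. Downey, V. Estivill-Castro, M. R. Fellows, E. Prieto, and F. A. Rosamond: Cutting up is hard to do: the parameterised complexity of $k$-cut and related problems. *Electronic Notes in Theoretical Computer Science* **78** (2003).

[8] G. N. Frederickson: Fast algorithms for shortest paths in planar graphs, with applications. *SIAM Journal on Computing* **16** (1987).

[9] O. Goldschmidt and D. S. Hochbaum: A polynomial algorithm for the $k$-cut problem for fixed $k$. *Mathematics of Operations Research* **19** (1994).

[10] H. Ishikawa: Exact optimization for Markov random fields with convex priors. *IEEE Transactions on Pattern Analysis and Machine Intelligence* **25** (2003).

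[11] K. Kawarabayashi and M. Thorup: The minimum $k$-way cut of bounded size is fixed-parameter tractable. In *Proceedings of FOCS 2011*. arXiv:1101.4689.

[12] R. J. Lipton and R. E. Tarjan: A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics* **36** (1979).

[13] W. Mader: Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Mathematische Annalen* **174** (1967).

[14] P. Manurangsi: Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the small set expansion hypothesis. *Algorithms* **11** (2018).

[15] D. Marx: On the optimality of planar and geometric approximation schemes. In *Proceedings of FOCS 2007*.

[16] K. Nagano, Y. Kawahara, and S. Iwata: Minimum average cost clustering. In *Advances in Neural Information Processing Systems* **23** (2010).

[17] H. Narayanan: The principal lattice of partitions of a submodular function. *Linear Algebra and its Applications* **144** (1991).

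[18] H. Narayanan, S. Roy, and S. Patkar: Approximation algorithms for min-$k$-overlap problems using the principal lattice of partitions approach. *Journal of Algorithms* **21** (1996).

[19] R. Ravi and A. Sinha: Approximating $k$-cuts using network strength as a Lagrangean relaxation. *European Journal of Operational Research* **186** (2008).

[20] N. Robertson and P. D. Seymour: Graph minors. V. Excluding a planar graph. *Journal of Combinatorial Theory, Series B* **41** (1986).
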